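# Minimax Data Integration and Adaptive Sampling under Cumulative Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Platforms that track many treatment effects often correct confounded observational estimates with a limited number of randomized experiments, and they update the estimates in every round. Liu et al. (2026) derived a shrinkage factor for this task by minimizing an estimate of risk. In the normal model underlying their result, we study the actual cumulative risk over $M$ rounds, relative to an oracle that knows the confounding bias. For a given design, their estimator has regret of order at least $\log M$. We show that the minimax regret is $2\omega\log\log M+O(\log\log\log M)$, and we find $\omega$ for every weighted quadratic loss and for nested or non-nested families of bias models. The result covers intervention-specific shrinkage, feature selection and a misspecified bias regression. Whenever their factor is positive, an estimator attaining this bound has strictly smaller cumulative risk than theirs at every horizon and every parameter value. When the design is chosen adaptively as well, the minimax regret has one of exactly three orders: $\log\log M$, $(\log M)^{1/3}$ or $(\log M)^{1/2}$.

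## 1 Introduction

An advertising platform may need estimates for thousands of campaigns while being able to randomize only a few. Its observational logs cover every campaign but carry an unknown bias. Both sources grow over time, and decisions are made from each round's estimates, so errors accumulate.

Liu et al. (2026) regress the bias on campaign attributes and subtract a fraction of the fitted bias from the observational estimate. Their Theorem 3.1 gives the fraction that minimizes an unbiased risk estimate. That estimate is unbiased only for a fraction fixed in advance, so the theorem does not bound the risk of the resulting estimator. They then choose experiments with the goal of minimizing cumulative risk. We take up this criterion and ask **how closely a feasible estimator can track the best shrinkage** *and* **how closely it can track the best shrinkage and design together**.

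Shrinkage between biased and unbiased estimators was studied by Green and Strawderman (1991), and Rosenman et al. (2020) proved dominance and asymptotic optimality for causal versions. The closest finite-sample guarantee we know is Theorem 2.2 of Jing et al. (2026). When all interventions are randomized and the effective dimension exceeds four, it bounds the excess over the best common factor by $4\omega/m$ in round $m$. This adds up to about $4\omega\log M$. Rosenman and Miratrix (2023) and Rosenman and Hunter (2026) design experiments for particular shrinkage estimators.

Our estimator is a Hodges-type pretest with the iterated-logarithm threshold of Hannan and Quinn (1979). Cumulative risk against a model that changes with the sample size was studied by van Erven et al. (2012). For two nested models, van der Pas and Grünwald (2018) obtained single-round risk $O(\log\log m/m)$. These works do not give the minimax constant or let the experimenter choose the design.

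We make three contributions. First, we find the exact leading term of the minimax regret for a given design. Second, we show that the estimator of Liu et al. can be improved at all horizons simultaneously. Third, we determine the order of the minimax regret when the design is also optimized. Section 2 describes the model and the oracle, and Section 3 states the results. Examples follow in Section 4 and limitations in Section 5. All proofs are in the Appendix.

## 2 Background

### 2.1 Notation and setup

Let $\tau\in\mathbb R^J$ collect the effects of $J$ interventions. In round $m$, a share $u_m^j$ of the experimental sample is assigned to intervention $j$, where $u_m$ lies in the probability simplex and may depend on the past. Given the past and $u_m$, we observe independent estimates

$$O_m\sim N(\tau+b,\Gamma),\qquad R_m^j\sim N(\tau^j,\upsilon_j/u_m^j)\quad\text{for }u_m^j>0 .$$

The bias $b$ is unknown, while $\Gamma\succ0$ and $\upsilon_j>0$ are known. This is the normal approximation used by Liu et al., with rounds of equal size.

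After $m$ rounds, let $w$ be the average allocation and put $\Lambda_w=\operatorname{diag}(w^j/\upsilon_j)$. Let $\widehat\tau_{\mathcal O,m}$ and $\widehat\tau_{\mathcal R,m}$ be the pooled estimates, weighted by sample size, with missing entries set to zero. The loss of an estimate $\delta$ is $\|\delta-\tau\|_D^2=(\delta-\tau)^\top D(\delta-\tau)$, where $D\succ0$.

The effects $\tau$ are unrestricted. The bias lies in a subspace $\mathcal B\subseteq\mathbb R^J$ of dimension $p\ge1$, and $\mathcal B=\mathbb R^J$ is allowed. The candidate *bias models* form a finite family $\mathcal F$ of subspaces of $\mathcal B$. We assume that $\mathcal F$ contains $\mathcal B$ and the zero subspace $0$, and is closed under intersection. A set $S$ of interventions *identifies* a subspace $L$ if no nonzero vector in $L$ vanishes on $S$.

Positive constants $c,C$ may change from line to line. They may depend on the known quantities of the problem, but never on $m$, $M$, $\tau$ or $b$.

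### 2.2 Estimation of intervention effects

Let $\Psi$ be a matrix of intervention features with $J$ rows, full column rank and column space $V$. Suppose that the support $S$ of $w$ identifies $V$. Let $\widehat\theta_m$ be the ordinary least squares coefficient of $\Delta_m=(\widehat\tau_{\mathcal O,m}-\widehat\tau_{\mathcal R,m})_S$ on $\Psi_S$. Liu et al. assume $b\in V$. For a fixed allocation, their family of estimators and the factor in their Theorem 3.1 are

$$\widetilde\tau_m^\lambda=\widehat\tau_{\mathcal O,m}-(1-\lambda)\Psi\widehat\theta_m,\qquad \widehat\lambda_m=\frac{\kappa}{m\|\Psi\widehat\theta_m\|_D^2},\tag{1}$$

where $\kappa=-m\operatorname{tr}\{D\operatorname{Cov}(\widetilde\tau_m^0,\Psi\widehat\theta_m)\}$ does not depend on $m$. We also allow $\lambda\in\mathbb R^J$, applied coordinatewise.

Our benchmark is built from efficient estimators. Define the symmetric matrix $G_L$ by $x^\top G_Lx=\min_{v\in L}(x-v)^\top\Gamma^{-1}(x-v)$, so that its kernel is $L$. If $S$ identifies $L$, the generalized least squares (GLS) estimator under $b\in L$ is

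$$\widehat\tau_{L,m}=\Sigma_L(w)\big(G_L\widehat\tau_{\mathcal O,m}+\Lambda_w\widehat\tau_{\mathcal R,m}\big),\qquad \Sigma_L(w)=(G_L+\Lambda_w)^{-1}.$$

For nonrandom $w$ and any $b$, its risk is

$$\mathfrak R_m(L,w,b)=\frac{\sigma_L(w)}m+\|\Sigma_L(w)G_Lb\|_D^2,\qquad \sigma_L(w)=\operatorname{tr}\{D\Sigma_L(w)\}.$$

Both quantities are set to $\infty$ if $S$ does not identify $L$.

Let $\mathcal W$ be the set of permitted allocations. It is a single point in Section 3.1 and the whole simplex in Section 3.2. The oracle risk, the regret of a procedure with estimates $\delta_m$, and the minimax regret are

$$\rho_m(b)=\inf_{L\in\mathcal F,\,w\in\mathcal W}\mathfrak R_m(L,w,b),\qquad \operatorname{Reg}_M=\sum_{m=1}^M\big\{\mathbb E\|\delta_m-\tau\|_D^2-\rho_m(b)\big\},\qquad \mathcal R_M=\inf\sup_{\tau,\,b\in\mathcal B}\operatorname{Reg}_M .$$

The last infimum covers all procedures with allocations in $\mathcal W$, including randomized ones that know $M$. The oracle chooses afresh for each $m$.

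Write $\sigma_L^*=\min_{w\in\mathcal W}\sigma_L(w)$, and let $d_L$ be the distance from $b$ to $L$ in any fixed norm. Since $\Sigma_L(w)\succeq cI$ and $\ker G_L=L$,

$$\min_{L\in\mathcal F}\{\sigma_L^*/m+c\,d_L^2\}\le\rho_m(b)\le\min_{L\in\mathcal F}\{\sigma_L^*/m+C\,d_L^2\}.\tag{2}$$

Up to a bounded total, this oracle is at least as demanding as the infeasible best factor in (1).

**Proposition 2.1.** *Let $V\in\mathcal F$, and suppose that the support of some $w\in\mathcal W$ identifies $\mathcal B$. Let $\widetilde\rho_m(b)$ be the infimum of the risk of $\widetilde\tau_m^\lambda$ over $\lambda\in\mathbb R$ and all $w\in\mathcal W$ for which it is defined.*

*(i) For all $b\in\mathcal B$, we have $\sum_{m\ge1}\{\rho_m(b)-\widetilde\rho_m(b)\}_+\le C$.*

*(ii) If $\mathcal B=V$ and $\mathcal F$ contains $\{v\in V:v^j=0\}$ for every $j$, the same holds with the infimum over $\lambda\in\mathbb R^J$.*

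Because (i) bounds positive parts, it persists when the oracle also picks among finitely many feature sets whose column spaces lie in $\mathcal F$.

## 3 Proposed methods

### 3.1 Minimax shrinkage estimator $\widehat\tau_m$

Fix $\mathcal W=\{w\}$, where the support $S$ of $w$ identifies $\mathcal B$, and drop $w$ from the notation. Then $\Delta_m\sim N(b_S,W/m)$ with $W=\Gamma_{SS}+\Lambda_{SS}^{-1}$. Give $\mathcal B$ the Euclidean norm $|v|^2=v_S^\top W^{-1}v_S$, and let $P_L$ be the orthogonal projection onto $L$. Let $\widehat b_m\in\mathcal B$ be the GLS fit to $\Delta_m$. The square root of the Wald statistic for model $L$ is

$$\chi_{L,m}=\sqrt m\,|\widehat b_m-P_L\widehat b_m| .$$

Define

$$\ell_m=2+\log(1+\log m),\qquad r_m^2=2\ell_m+(p+4)\log\ell_m .$$

We call $L$ *certified* in round $m$ if

$$\chi_{L,m}\le r_m\quad\text{and}\quad \chi_{L',m}>\ell_mr_m\ \text{ for every }L'\in\mathcal F\text{ with }L'\not\supseteq L .$$

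Of two distinct subspaces, one fails to contain the other, so at most one model is certified. Set $\widehat\tau_m=\widehat\tau_{L,m}$ if $L$ is certified, and $\widehat\tau_m=\widehat\tau_{\mathcal B,m}$ if none is. The second condition forces the biases of successively used models onto separate scales, which lets us add their costs.

For $L\subset L'$, let $\omega(L,L')$ be the largest eigenvalue of $D(\Sigma_{L'}-\Sigma_L)$. The price of not knowing $b$ is the weight of the heaviest chain in $\mathcal F$:

$$\omega(\mathcal F)=\max_{L_0\subsetneq L_1\subsetneq\dots\subsetneq L_k\text{ in }\mathcal F}\ \sum_{i=1}^k\omega(L_{i-1},L_i).$$

**Theorem 3.1.** *As $M\to\infty$,*

$$\mathcal R_M=2\,\omega(\mathcal F)\log\log M+O(\log\log\log M).$$

*The estimator $\widehat\tau_m$, which does not use $M$, satisfies*

$$\operatorname{Reg}_M\le 2\,\omega(\mathcal F)\,\ell_M+C\log\ell_M\qquad\text{for all }M,\ \tau\text{ and }b\in\mathcal B.\tag{3}$$

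*For each fixed $b$, its regret is bounded above as $M\to\infty$.*

The next theorem makes a direct comparison with Liu et al. under their assumption that the bias regression is correct.

**Theorem 3.2.** *Let $\mathcal B=V$, $\mathcal F=\{0,V\}$ and $\kappa>0$. Let $\widetilde\tau_m$ be the estimator (1) with factor $\widehat\lambda_m$, or with the truncated factor $\min(\widehat\lambda_m,1)$.*

*(i) At $b=0$, the regret of $\widetilde\tau_m$ is at least $c\log M$.*

*(ii) There is a sequence of estimators $\delta_m$ that satisfies (3) and*

$$\sum_{m=1}^M\mathbb E\|\delta_m-\tau\|_D^2<\sum_{m=1}^M\mathbb E\|\widetilde\tau_m-\tau\|_D^2\qquad\text{for all }M\ge1,\ \tau\in\mathbb R^J,\ b\in V .$$

The gap in (i) also occurs against the oracle factor of Liu et al. Indeed, if $\Psi=I$ and $\Gamma$ is proportional to $\Lambda_w^{-1}$, the family (1) contains both $\widehat\tau_{0,m}$ and $\widehat\tau_{V,m}$. By Proposition 2.1, the two oracles then have the same cumulative risk up to a constant.

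### 3.2 Adaptive design

Now let $\mathcal W$ be the whole simplex. The best allocation depends on the bias model, and an allocation that is best for one model may be unable to reveal that the model is wrong. This tension is classical in design (Box and Draper, 1959). We determine its cumulative cost.

Each $\sigma_L$ has a unique minimizer $w_L$, as shown in the Appendix. Let $S_L$ be its support, and put

$$\overline S_L=\arg\max_j\ \{\Sigma_L(w_L)D\Sigma_L(w_L)\}_{jj}/\upsilon_j .$$

The maximized quantity is $-\partial\sigma_L/\partial w^j$ at $w_L$. The first-order condition, as in the equivalence theory of Kiefer (1974), gives $S_L\subseteq\overline S_L$. Thus $\overline S_L$ consists of the interventions that can be sampled at no first-order cost.

**Theorem 3.3.** *As $M\to\infty$:*

*(i) if every $S_L$, $L\in\mathcal F$, identifies $\mathcal B$, then $\mathcal R_M\asymp\log\log M$;*

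*(ii) if every $\overline S_L$ identifies $\mathcal B$ but some $S_L$ does not, then $\mathcal R_M\asymp(\log M)^{1/3}$;*

*(iii) if some $\overline S_L$ does not identify $\mathcal B$, then $\mathcal R_M\asymp(\log M)^{1/2}$.*

*Algorithm 1 attains these rates. In contrast, a constant allocation $w$ whose support identifies $\mathcal B$ has worst-case regret at least $\max_L\{\sigma_L(w)-\sigma_L^*\}\log M-C$, whatever estimator is used.*

A classification by the cost of informative actions also appears in partial monitoring (Bartók et al., 2014). Our algorithm borrows a principle from change detection with dynamic sampling (Assaf, 1988): sample heavily only while the evidence is suspicious.

In cases (i), (ii) and (iii) respectively, let $\psi_M$ be $\ell_M$, $(\log M)^{1/3}$ and $(\log M)^{1/2}$. In the same three cases, let the *audit allocation* $\widetilde w_L$ be $w_L$, uniform on $\overline S_L$, and uniform on all interventions. Let $\epsilon$ be the largest integer power of two not exceeding $1/(256|\mathcal F|\psi_M)$, and put $i^*=\lceil\log_2(32\ell_M)\rceil$.

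> **Algorithm 1. Adaptive design with sequential audits**
>
> 1. List the models by nondecreasing $\sigma_L^*$, with $\mathcal B$ last. For the first $1/\epsilon$ rounds, allocate uniformly and report $\widehat\tau_{\mathcal B,m}$.
> 2. Divide the later rounds into epochs $(t,2t]$, for $t=1/\epsilon,2/\epsilon,4/\epsilon,\dots$. Start each epoch by auditing the first model $L$ on the list.
> 3. Stage $i=0,\dots,i^*$ of the audit runs $2^i\epsilon t$ rounds with allocation $\widetilde w_L$ and computes $\chi_L$ from those rounds alone. The model *passes*, and the audit ends, at the first stage with $\chi_L^2\le2^i$.
> 4. If all stages fail, delete $L$ and audit the next model. Once a model $L$ passes, use $w_L$ for the rest of the epoch.
> 5. After each round, report the GLS estimate of the model that passed most recently, using all rounds since its first audit began. If that model has been deleted, or none has passed, repeat the estimate from round $t$.

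The model $\mathcal B$ always passes. For large $M$, the audits occupy at most $|\mathcal F|2^{i^*+1}\epsilon t\le t/2$ rounds of an epoch.

## 4 Examples

**Common and intervention-specific factors.** For a common factor, $\mathcal F=\{0,V\}$ and $\omega(\mathcal F)$ is the largest eigenvalue of $D(\Sigma_V-\Sigma_0)$. For intervention-specific factors, take all subspaces $\{v\in V:v_A=0\}$ with $A\subseteq\{1,\dots,J\}$. Then

$$\omega(\mathcal F)=\operatorname{tr}\{D(\Sigma_V-\Sigma_0)\}.$$

Indeed, the trace bounds the weight of every chain, and a chain whose dimensions rise by one attains it. The same value holds for selection among all subsets of the columns of $\Psi$.

**A misspecified bias regression.** Suppose that all interventions are randomized, and take $\mathcal F=\{0,V,\mathbb R^J\}$. Then (3) holds with no assumption on the bias, and $\omega(\mathcal F)=\omega(0,V)+\omega(V,\mathbb R^J)$. The estimator (1) corrects $\widehat\tau_{\mathcal O,m}$ only within $V$, so its cumulative risk grows at least linearly when $b\notin V$. Liu et al. list intervention-specific factors, feature selection and misspecification as open directions.

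**All three regimes occur.** Let $J=2$, $D=I$, $\upsilon_1=\upsilon_2=1$, $\mathcal F=\{0,\mathbb R^2\}$ and $\Gamma^{-1}=\operatorname{diag}(1,1+a)$ with $a\ge0$. Then $\sigma_0(w)=(1+w^1)^{-1}+(1+a+w^2)^{-1}$. For $a<1$ the minimizer is interior. For $a\ge1$ it is $(1,0)$, with partial derivatives $-1/4$ and $-(1+a)^{-2}$. Hence $a<1$, $a=1$ and $a>1$ give cases (i), (ii) and (iii).

**A very large observational study.** Let $\Gamma=\Gamma_0/N$ and $p\ge2$, and suppose that $(\Gamma_0D\Gamma_0)_{jj}/\upsilon_j$ has a unique maximizer. Since $N\Sigma_0(w)\to\Gamma_0$ uniformly in $w$, the set $\overline S_0$ is a singleton for every sufficiently large fixed $N$. The minimax regret is then of order $(\log M)^{1/2}$.

## 5 Discussion

For a given design, we found the exact leading cost of tracking the best bias correction, and showed that minimizing estimated risk round by round does not attain it. With an adaptive design, the order of this cost is determined by whether efficient allocations can detect a wrong bias model.

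The results have several limitations. They assume normal estimates, known covariances and a fixed number of interventions. The constants $C$ are not optimized, and we report no numerical experiments, so we make no claim about the size of the gain over short horizons. The worst-case risk of $\widehat\tau_m$ in a single round is of order $\log\log m/m$ rather than $1/m$. Some such inflation is a known price of consistent model selection (Yang, 2005). In one case, the first-round estimator in Theorem 3.2(ii) comes from an existence argument. Finally, Algorithm 1 uses the horizon, and we have not found the exact constants in Theorem 3.3.

# Appendix

## A Proofs of the Proposition and Theorems

### Proof of Proposition 2.1

There are finitely many supports, so it suffices to treat one. Then $\mathbb E(\Psi\widehat\theta_m)=\Pi b$ for a fixed, possibly oblique, projection $\Pi$ onto $V$. Put $\phi_m(x)=\min\{x^2,(mx)^{-2}\}$, and note that $\sum_m\phi_m(x)\le3$ for all $x$.

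Let $\lambda\in\mathbb R^J$, and let $\lambda'$ agree with $\lambda$ on a set $A$ and vanish elsewhere. Suppose that $\widetilde\tau_m^{\lambda'}$ is unbiased whenever $b\in L$, and write $s^2=m\operatorname{tr}(D\operatorname{Var}\widetilde\tau_m^{\lambda'})$. The Gauss–Markov theorem gives $s^2\ge\sigma_L^*>0$.

For $j\notin A$, coordinate $j$ of $\Psi\widehat\theta_m$ equals that of $\widehat\tau_{\mathcal O,m}-\widetilde\tau_m^{\lambda'}$, so its standard deviation is at most $Cs/\sqrt m$. The triangle inequality now gives, uniformly in $w$,

$$m\operatorname{tr}(D\operatorname{Var}\widetilde\tau_m^{\lambda})\ge s^2\Big(1-C\sum_{j\notin A}|\lambda_j|\Big)_+^2\ge\sigma_L^*-C\sum_{j\notin A}|\lambda_j|.\tag{4}$$

(i) Put $x=\|b-\Pi b\|$ and $y=\|\Pi b\|$. The squared bias of $\widetilde\tau_m^\lambda$ is at least $c(x^2+\lambda^2y^2)$. If $cmx^2\ge\sigma_{\mathcal B}^*$, its risk is at least $\rho_m$.

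Otherwise, apply (4) first with $L=0$ and $A=\{1,\dots,J\}$, and then with $L=V$ and $A=\emptyset$. By (2), $\rho_m$ exceeds the risk by at most

$$Cx^2+\min\{Cy^2,\ C|\lambda|/m-c\lambda^2y^2\}\le Cx^2+C\phi_m(y).$$

The sum over the rounds with $cmx^2<\sigma_{\mathcal B}^*$ is at most $C$.

(ii) The squared bias is at least $c\sum_j\lambda_j^2(b^j)^2$. Apply (4) with $A=\{j:m(b^j)^2\le1\}$ and $L=\{v\in V:v_A=0\}$. Since $d_L\le C\|b_A\|$, the excess is at most $C\sum_j\phi_m(b^j)$, whose sum over $m$ is at most $C$. $\square$

### Proof of Theorem 3.1

Put $T_m=\widehat\tau_{0,m}$ and $K=\Sigma_0\Gamma^{-1}$, which is invertible. The pair $(T_m,\Delta_m)$ is an invertible linear function of the pooled data. Its two parts are uncorrelated and hence independent, and $T_m\sim N(\tau+Kb,\Sigma_0/m)$. Because $\tau+Kb$ is unrestricted, maximum likelihood gives $\widehat\tau_{L,m}=T_m-KP_L\widehat b_m$.

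We can write $\sqrt m\,\widehat b_m=\sqrt m\,b+\zeta$, with $\zeta$ standard normal in $(\mathcal B,|\cdot|)$. Measure $d_L$ in this norm. Then

$$\widehat\tau_{L,m}-\tau=m^{-1/2}\xi_L+\beta_L,\qquad \xi_L=\xi_0-KP_L\zeta,\qquad\beta_L=K(b-P_Lb),$$

where $\xi_0\sim N(0,\Sigma_0)$ is independent of $\zeta$. Also $|\chi_{L,m}-\sqrt m\,d_L|\le|\zeta|$.

For $L\subset L'$, we have $\Sigma_{L'}-\Sigma_L=\operatorname{Var}\{K(P_{L'}-P_L)\zeta\}$. Hence the quadratic form $\|Kv\|_D^2$ on the orthogonal complement $L'\ominus L$ has largest eigenvalue $\omega(L,L')$ and trace $\sigma_{L'}-\sigma_L$.

#### Upper bound

*Step 1: large noise.* We always have $\sqrt m\|\widehat\tau_m-\widehat\tau_{\mathcal B,m}\|_D\le Cr_m$. The loss is therefore at most $C(r_m^2+\|\xi_0\|^2+|\zeta|^2)/m$. In particular, rounds before a large constant $m_0$ contribute at most $C$, and we consider only $m\ge m_0$.

For any constant $a$, the chi-squared tail bound gives

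$$\mathbb E\big[r_m^2+|\zeta|^2;\ |\zeta|>r_m-a/r_m\big]\le Cr_m^pe^{-r_m^2/2}\le\frac{C}{(1+\log m)\ell_m^2}.\tag{5}$$

The right side divided by $m$ is summable. So losses outside the events $\mathcal G_m=\{|\zeta|\le r_m-1/\ell_m\}$ contribute at most $C$ in total.

*Step 2: clear rounds.* Call $L$ *near* if $\sqrt m\,d_L\le1/\ell_m$ and *far* if $\sqrt m\,d_L\ge\ell_m^2$. A round is *clear* if every model is near or far, and *ambiguous* otherwise.

In a clear round, let $L^*$ be the intersection of the near models. Seminorms on $\mathcal B$ with the same kernel are equivalent, so $d_{L^*}\le C\max_{L\text{ near}}d_L$. Thus $L^*$ is not far, and it must be near. Every model not containing $L^*$ is far.

It follows that $L^*$ is certified on $\mathcal G_m$. It also follows from (2) that $\rho_m\ge\sigma_{L^*}/m$, because $\sigma_L$ increases with $L$. The expected loss on $\mathcal G_m$ therefore exceeds $\rho_m$ by at most $Cd_{L^*}^2$. Since $\sum_{m:\,md_L^2\le1}d_L^2\le1$ for each $L$, clear rounds contribute at most $C$.

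*Step 3: ambiguous rounds.* Let $m^*$ be the last ambiguous round in $[m_0,M]$. If there is none, we are done. Each such round satisfies $\ell_{m^*}^{-2}<md_L^2<\ell_{m^*}^4$ for some $L$, so

$$\sum_{m\text{ ambiguous}}1/m\le C\log\ell_{m^*}.\tag{6}$$

Let $\mathcal E_{L,m}=\mathcal G_m\cap\{L\text{ is certified}\}$. The expected loss on $\mathcal G_m$ is at most

$$\frac Cm+\sum_L\|\beta_L\|_D^2\,P(\mathcal E_{L,m})+\frac2{\sqrt m}\sum_L\mathbb E\big[\xi_L^\top D\beta_L;\ \mathcal E_{L,m}\big].\tag{7}$$

The first term is handled by (6).

Call $L$ *active* in an ambiguous round $m$ if $d_L>0$ and $\mathcal E_{L,m}$ is nonempty. Only active models contribute to the sums in (7), and they satisfy

$$\sqrt m\,d_L\le2r_m,\qquad\sqrt m\,d_{L'}\ge(\ell_m-1)r_m\quad\text{for all }L'\not\supseteq L.\tag{8}$$

Since $\ell_{m_0}>3$, this gives $d_L<d_{L'}$ for $L'\not\supseteq L$. Hence the models that are ever active form a chain $L_1\subsetneq\dots\subsetneq L_k$. Put $L_{k+1}=\mathcal B$, and let $m_i$ be the last round in which $L_i$ is active.

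As $\sqrt m/r_m$ is increasing, (8) gives $m_i<m_{i+1}$ for $i<k$. It follows that $d_{L_{i+1}}\le Cd_{L_i}/\ell_{m_i}$ for all $i\le k$. Because $\beta_{L_i}=K(P_{L_{i+1}}-P_{L_i})b+\beta_{L_{i+1}}$, we obtain

$$\|\beta_{L_i}\|_D^2\le\{\omega(L_i,L_{i+1})+C/\ell_{m_i}\}\,d_{L_i}^2 .$$

Projecting onto the direction of $b-P_{L_i}b$ shows that $\chi_{L_i,m}\ge\sqrt m\,d_{L_i}+g$ with $g\sim N(0,1)$. Therefore

$$d_{L_i}^2\sum_{m\le m_i}P(\mathcal E_{L_i,m})\le d_{L_i}^2\sum_{m\ge1}P(\sqrt m\,d_{L_i}\le r_{m_i}-g)\le r_{m_i}^2+1 .$$

So the middle terms of (7) add up to at most $\omega(\mathcal F)r_{m^*}^2+C$.

*Step 4: cross terms.* Let $\nu_m$ be the minimum of $|\sqrt m\,d_{L'}-x_m|$ over $L'\in\mathcal F$ and the two thresholds $x_m=r_m$ and $x_m=\ell_mr_m$. Taking $L'=\mathcal B$ shows $\nu_m\le r_m$. On $\{|\zeta|<\nu_m-1\}$, the event $\mathcal G_m$ holds and every threshold comparison has the same outcome as at $\zeta=0$. So the indicator of $\mathcal E_{L,m}$ is constant there.

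Since $\mathbb E\xi_L=0$, we may subtract this constant from the indicator. By the Cauchy–Schwarz inequality and (8), the last term of (7) is at most

$$C\frac{r_m}mP(|\zeta|\ge\nu_m-1)^{1/2}\le C\frac{r_m}me^{-\nu_m}.$$

Fix $d=d_{L'}$ and one threshold sequence, and put $y_m=\sqrt m\,d-x_m$. If $\sqrt m\,d\le x_m/2$, then $r_me^{-|y_m|}\le C$, and (6) applies. The remaining rounds form a final segment of the integers. On it, $y_{m+1}-y_m\ge x_m/(8m)$, because $x_{m+1}-x_m=o(x_m/m)$. Summing over that segment gives

$$\sum_m\frac{r_m}me^{-|y_m|}\le C\sum_m\int_{y_m}^{y_m+x_m/(8m)}e^{-|y|}\,dy\le C .$$

Altogether, $\operatorname{Reg}_M\le\omega(\mathcal F)r_{m^*}^2+C\log\ell_{m^*}$, which proves (3). For fixed $b$ there are only finitely many ambiguous rounds, so this bound does not grow with $M$.

#### Lower bound

We bound cumulative Bayes risk through mutual information, as in Haussler and Opper (1997). The prior places each change of model at a random point of a geometric grid. We use the following identity (Guo et al., 2005, Theorem 2). If $\mathbb E|\theta|^2<\infty$ and $X_t=\theta+\zeta/\sqrt t$, with $\zeta$ an independent standard normal vector, then

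$$2\,\mathsf I(\theta;X_M)=\int_0^M\mathbb E|\theta-\mathbb E(\theta\mid X_t)|^2\,dt,\tag{9}$$

where $\mathsf I$ denotes mutual information.

*Step 1: the prior and the oracle.* Let $M$ be large and write $\ell=\ell_M$. Take a maximizing chain $0=L_0\subsetneq\dots\subsetneq L_k=\mathcal B$. In $L_i\ominus L_{i-1}$, choose an orthonormal basis $(e_{ij})_j$ that diagonalizes $\|Kv\|_D^2$, with eigenvalues $a_{i1}\ge a_{i2}\ge\cdots$. Put $A_i=\sum_ja_{ij}=\sigma_{L_i}-\sigma_{L_{i-1}}$.

Let $N=\lfloor\log_4M/(k+1)\rfloor$. Independently draw $n_i$ uniformly from $\{4^{iN+1},\dots,4^{(i+1)N}\}$ and $g_i$ standard normal in $L_i\ominus L_{i-1}$. Set

$$b=\sum_{i=1}^kb_i,\qquad b_i=n_i^{-1/2}(\ell e_{i1}+g_i).$$

The oracle may move from $L_{i-1}$ to $L_i$ at time $n_i/\ell^2$. Its expected cumulative squared bias is then at most $C\sum_i\mathbb E(n_i|b_i|^2)/\ell^2\le C$. Hence

$$\mathbb E\sum_{m\le M}\rho_m\le\sum_{m\le M}\frac{\sigma_0}m+\sum_iA_i\{\mathbb E\log(M/n_i)+2\log\ell\}+C.\tag{10}$$

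*Step 2: one block.* Fix $i$. Write $\theta$ for the coordinate vector of $b_i$, $d$ for its dimension and $n=n_i$. Put $\mathsf m_j(t)=\mathbb E\{\theta_j-\mathbb E(\theta_j\mid X_t)\}^2$ and $H=\mathbb E\log(M/n)$. Revealing $n$ gives $\mathsf m_j(t)\ge\mathbb E(n+t)^{-1}$, so $\int_0^M\mathsf m_j\ge H$ for all $j$.

Given $n$, the first coordinate of $X_M$ is normal with mean $\ell/\sqrt n$ and variance at most $2/n$. It lies between $3\ell/(4\sqrt n)$ and $5\ell/(4\sqrt n)$ except with probability at most $2e^{-\ell^2/64}$. These intervals are disjoint for different $n$. Fano's inequality therefore gives $\mathsf I(n;X_M)\ge\ell-C$. By the chain rule and (9),

$$\sum_j\int_0^M\mathsf m_j=2\,\mathsf I(n;X_M)+d\,\mathbb E\log(1+M/n)\ge2\ell+dH-C.\tag{11}$$

We now show that the extra $2\ell$ must fall on the first coordinate. For $j\ge2$, estimate $\theta_j$ by $X_{t,j}\mathbf 1\{\sqrt t|X_t|>\ell/2\}$. Given $n$, its mean squared error has the following bounds.

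- For $1\le t\le n/16$, the indicator equals one only if $|g_i|+|\zeta|>\ell/4$. The error is at most $1/n+Ce^{-c\ell^2}/t$.
- For $n/16<t\le n$, the error is at most $1/n+1/t$.
- For $t>n$, the indicator vanishes with probability at most $2e^{-\ell^2/16}$, and on that event $t\theta_j^2\le(\ell/2+|\zeta|)^2$. The error is at most $(1+C\ell^2e^{-c\ell^2})/t$.

Also $\mathsf m_j\le\mathbb E|\theta|^2\le C$ for every $j$, and $\ell^2e^{-c\ell^2}\log M\le C$. Integration gives $\int_0^M\mathsf m_j\le H+C$ for $j\ge2$. By (11), $\int_0^M\mathsf m_1\ge2\ell+H-C$. Each $\mathsf m_j$ is bounded and nonincreasing, so

$$\sum_{m\le M}\sum_ja_{ij}\mathsf m_j(m)\ge2a_{i1}\ell+A_i\,\mathbb E\log(M/n_i)-C.\tag{12}$$

*Step 3: conclusion.* Give $\tau+Kb$ an independent $N(0,sI)$ prior. This vector and the blocks $b_i$ are independent a posteriori, so their contributions to the Bayes risk add. The contribution of $\tau+Kb$ in round $m$ tends to $\sigma_0/m$ as $s\to\infty$. Summing (12) over $i$ and subtracting (10) yields $\mathcal R_M\ge2\omega(\mathcal F)\ell-C\log\ell$. $\square$

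### Proof of Theorem 3.2

Keep the notation of the preceding proof, and put

$$\mu=\sqrt m\,b,\qquad Y=\sqrt m\,\Delta_m,\qquad z=\sqrt m\,\widehat b_m,\qquad B=\sqrt m\,\Psi\widehat\theta_m .$$

The statistic $z=\mu+\zeta$ is sufficient for the law of $Y$. The vector $B$ is normal with mean $\mu$ and is nondegenerate on $V$. An estimator $T_m+m^{-1/2}f(Y)$ has risk $(\sigma_0+\mathbb E_\mu\|f+K\mu\|_D^2)/m$.

The estimator $\widetilde\tau_m$ has this form with $f=h$, where $h(Y)=AY+\widehat\lambda B$. Here $A$ is a fixed matrix, and $\widehat\lambda$ is $\kappa/\|B\|_D^2$ or its truncation. Unbiasedness of $\widetilde\tau_m^0$ gives $\mathbb E(AY\mid z)=-Kz$.

If the factor is untruncated and $p\le2$, the risk of $\widetilde\tau_m$ is infinite, and $\delta_m=\widehat\tau_m$ proves the theorem. In all other cases, $U=\|\widehat\lambda B\|_D$ satisfies

$$U\le\kappa/\|B\|_D,\qquad\mathbb E_\mu U^2\le C/(1+|\mu|^2).\tag{13}$$

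For $p\ge3$, the second bound is the usual inverse-moment bound for a normal vector. For the truncated factor, it follows from $U^2\le\kappa$ and Chebyshev's inequality.

Write $\overline h(z)=\mathbb E(h\mid z)=-Kz+\varphi(z)$. By (13), $\mathbb E_\mu\|\varphi\|_D^2$ is bounded in $\mu$, so $\overline h$ does not vanish almost everywhere. At $b=0$ the regret in round $m$ is thus $\mathbb E_0\|h\|_D^2/m\ge c/m$. This proves (i).

For (ii), we gain a small amount in the first round and then introduce the pretest slowly.

*Step 1: the first round.* We claim that some $h'$, not almost everywhere equal to $h$, has risk nowhere larger than that of $h$. If $h$ is not almost everywhere a function of $z$ with values in $KV$, take the $D$-orthogonal projection of $\overline h$ onto $KV$.

Otherwise, $-K^{-1}h$ estimates the normal mean $\mu$ from $z$ under a positive definite quadratic loss. Every admissible estimator in this problem is generalized Bayes, and so agrees almost everywhere with a real-analytic function (Brown, 1971, Theorem 3.1.1). Our $h$ does not. It is unbounded near $B=0$ if the factor is untruncated, and it is linear near $B=0$ but not globally linear if the factor is truncated. This proves the claim.

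Use $f=(h+h')/2$ in round one. The likelihood ratio of $b$ to $0$ is at least $e^{-|z|^2/2-|b|^2}$. By the parallelogram identity, the gain over $\widetilde\tau_1$ is therefore at least

$$\tfrac14\mathbb E_b\|h-h'\|_D^2\ge c_0e^{-|b|^2}\quad\text{for some }c_0>0.\tag{14}$$

*Step 2: later rounds.* Define

$$F_m(\mu)=\mathbb E_\mu\big[\|K\mu\|_D^2-\|\overline h+K\mu\|_D^2;\ |z|\le r_m\big].$$

Since $\overline h$ does not vanish almost everywhere, Fatou's lemma provides $m_0\ge32$ and $\varepsilon>0$ such that $F_m(\mu)\le-c$ for $m\ge m_0$ and $|\mu|\le\varepsilon$. For all $\mu$,

$$F_m(\mu)/m\le C|b|^2P(\sqrt m|b|\le r_m+|\zeta|).\tag{15}$$

Let $\alpha(x)=\min(1,\eta\log x)$, with $\eta>0$ chosen below. Put $\alpha_m=\alpha(m)\mathbf 1\{m\ge m_0\}$. For $m\ge2$, use $f=\overline h(z)(1-\alpha_m\mathbf 1\{|z|\le r_m\})$. By convexity, its risk exceeds that of $\widetilde\tau_m$ by at most $\alpha_mF_m(\mu)/m$.

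Put $n=\varepsilon^2/|b|^2$. Rounds $m\le n$ have nonpositive excess, which settles the cases $b=0$ and $M\le n$. Suppose that $M>n\ge n_1$, where $n_1\ge m_0^2$ is a large constant.

- The rounds in $[\sqrt n,n]$ gain at least $c\,\alpha(n)\log n$.
- By (15), the rounds in $(n,n^2]$ lose at most $C\alpha(n)\,\mathbb E(r_{n^2}+|\zeta|)^2\le C\alpha(n)\ell_n$.
- For $m>n^2$, we have $\sqrt m|b|\ge\varepsilon m^{1/4}$ and $\alpha_m\le\alpha(n)\log m$. These rounds lose at most $C\alpha(n)$.

The constants do not involve $\eta$. So we can fix $n_1$, independently of $\eta$, such that the gain exceeds the losses.

If $n<n_1$, then $|b|^2>\varepsilon^2/n_1$. The probability in (15) is at most $C\exp(r_m^2/4-m|b|^2/8)$. Since $m_0\ge32$, the total excess of rounds $m\ge2$ is at most

$$C\eta|b|^2e^{-2|b|^2}\sum_{m\ge m_0}(\log m)\exp\Big(\frac{r_m^2}4-\frac{m\varepsilon^2}{16n_1}\Big)\le C\eta e^{-|b|^2}.$$

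For small $\eta$, this is less than the gain (14). Strict domination follows.

*Step 3: regret.* The finitely many rounds with $\alpha_m<1$ have uniformly bounded risk. In later rounds, $\delta_m-\widehat\tau_m=m^{-1/2}\varphi(z)\mathbf 1\{|z|>r_m\}$. So $m$ times the difference in risk is at most

$$C\,\mathbb E_\mu\big[\|\varphi\|_D^2+\|\varphi\|_D|\zeta|;\ |z|>r_m\big].\tag{16}$$

By (13), this is at most $C/(1+|\mu|)$. The rounds with $|\mu|>1/\ell_m$ therefore contribute at most $C\log\ell_M$.

For $|\mu|\le1/\ell_m$, bound (16) by $C\,\mathbb E_\mu[U^2+|\zeta|^2;\ |z|>r_m]$. On $\{\|B\|_D\ge1/r_m\}$ we have $U^2\le Cr_m^2$. On the complement, $z$ is conditionally normal given $B$, with mean $O(1/r_m)$ and covariance at most the identity. There $P(|z|>r_m\mid B)\le P(|\zeta|>r_m-C/r_m)$. Since $U$ is a function of $B$ and $\mathbb EU^2\le C$, (5) bounds the total contribution of these rounds by $C$. Thus (3) carries over from $\widehat\tau_m$ to $\delta_m$. $\square$

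### Proof of Theorem 3.3

The function $\sigma_L$ tends to infinity as $G_L+\Lambda_w$ becomes singular. Where it is finite, its second derivative in direction $u$ is

$$2\big\|D^{1/2}\Sigma_L\Lambda_u\Sigma_L^{1/2}\big\|_F^2\ge c\|u\|^2 .$$

So $w_L$ exists and is unique. Write $w(A)=\sum_{j\in A}w^j$. Taylor's theorem and the definition of $\overline S_L$ give

$$\sigma_L(w)-\sigma_L^*\ge c\,w(\overline S_L^{\,c})+c\,w(S_L^c)^2 .\tag{17}$$

Put $\gamma=2$ in case (ii) and $\gamma=1$ in case (iii). For $x\in[0,1]$, define $e_L(x)=\sigma_L\{(1-x)w_L+x\widetilde w_L\}-\sigma_L^*$. Then $e_L=0$ in case (i), and $e_L(x)\le Cx^\gamma$ otherwise. Throughout, $M$ is large.

#### Upper bound

*Step 1: the audits.* Measure $d_L$ in the norm $|\cdot|$ associated with $\widetilde w_L$, and condition on the history before an audit of $L$ in epoch $t$.

If $\epsilon td_L^2\le1/4$, failing stage $i$ requires $|\zeta|^2>2^i/4$, which has probability at most $Ce^{-2^i/16}$. Let $N_{L,t}$ be the length of the audit, set to zero if none occurs. It follows that

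$$\mathbb EN_{L,t}^2\le C\epsilon^2t^2,\qquad P(L\text{ is deleted in epoch }t)\le C(\log M)^{-2}\qquad\text{if }\epsilon td_L^2\le1/4.\tag{18}$$

If $\epsilon td_L^2\ge4$, passing stage $i$ requires $|\zeta|^2\ge2^i\epsilon td_L^2/4$. Summing over $i$ bounds the probability of passing by $C\exp(-c\epsilon td_L^2)$, and this bound is trivial for smaller $\epsilon td_L^2$. An estimate based on $L$ is reported in epoch $t$ only if $L$ passed in epoch $t$ or $t/2$, apart from repetitions of the initial estimate. Hence

$$P(L\text{ is used in epoch }t)\le C\exp(-c\epsilon td_L^2).\tag{19}$$

*Step 2: auditing does not distort the estimate.* In a round with allocation $u$, the GLS fit under $L$ is independent of the GLS residual, whatever the true mean. The score $G_LO_m+\Lambda_uR_m$ is a function of the fit. It is normal with mean $(G_L+\Lambda_u)\tau+G_Lb$ and covariance $G_L+\Lambda_u$.

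Suppose that the first audit of $L$ begins after round $s$. The statistics $\chi_L$ depend only on residuals. So do all decisions from then until $L$ is deleted. Conditionally on the history up to round $s$ and on these residuals, the scores are therefore independent, with the laws just stated.

Let $x_m$ be the fraction of rounds $s+1,\dots,m$ spent in audits. The GLS estimate in round $m$ then has conditional risk at most

$$\frac{\sigma_L^*+e_L(x_m)}{m-s}+Cd_L^2\le\frac{\sigma_L^*}m+\frac{e_L(x_m)}m+C\Big(\frac1{m-s}-\frac1m\Big)+Cd_L^2.\tag{20}$$

*Step 3: summation.* Let $t_0$ be the epoch of the first audit of $L$. Then $s\le3t_0/2$, and $L$ is used only when $m-s\ge\epsilon t_0$. We account for all contributions in turn.

- *Initial and repeated estimates.* The first $1/\epsilon$ rounds cost $C\log(1/\epsilon)$. An estimate repeated from round $t$ uses at least $t/4$ rounds of data and is repeated at most $t$ times. By Step 2, its variance costs at most $C$. This happens at most $|\mathcal F|+1$ times.

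- *Bias.* By (19), all squared biases, including those of repeated estimates, cost at most $C\sum_L\sum_ttd_L^2\exp(-c\epsilon td_L^2)\le C/\epsilon$. Here the inner sum is dyadic.

- *Restarting.* The third term of (20) adds up to at most $C\log(1/\epsilon)$.

- *Audit allocations.* The second term of (20) vanishes in case (i). Otherwise it costs at most $C$ per epoch. By (19), epoch $t_0$ and the epochs with $\epsilon td_L^2>1/4$ cost at most $C$ in expectation. In any other epoch, $x_m\le4t^{-1}\sum_{t'\le t}N_{L,t'}$, and (18) bounds the $L^2$ norm of the right side by $C\epsilon$. These epochs cost at most $C\epsilon^\gamma\log M$ in total.

- *Model choice.* Let $L^\circ$ minimize the left side of (2). Then $\rho_m\ge\sigma^*_{L^\circ}/m$ and $md_{L^\circ}^2\le C$. The first term of (20) can exceed $\rho_m$ only if $L^\circ$ has been deleted by round $m$. By (18), this has probability at most $C/\log M$. The total excess is at most $C$.

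Thus $\operatorname{Reg}_M\le C/\epsilon$ in case (i), and $\operatorname{Reg}_M\le C(1/\epsilon+\epsilon^\gamma\log M)$ otherwise. Both bounds are $O(\psi_M)$.

#### Lower bound

Consider any procedure whose worst-case regret is at most $\mathsf R$, where $\mathsf R\ge1$. In case (i), take $L=0$ and any nonzero $v\in\mathcal B$. In case (ii) or (iii), take $L$ and a nonzero $v\in\mathcal B$ vanishing on $S_L$ or $\overline S_L$, respectively. Since $S_L$ identifies $L$, we have $v\notin L$ in every case.

*Step 1: a prior under which $L$ is correct.* Let $\pi_0$ be the normal prior on $(\tau,b)\in\mathbb R^J\times L$ with density proportional to

$$\exp\big[-\{(\tau+b)^\top\Gamma^{-1}(\tau+b)+\tau^\top\Lambda_{w_L}\tau\}/2\big].$$

It carries the information of one round with allocation $w_L$. Put $w_m'=(w_L+\sum_{\nu\le m}u_\nu)/(m+1)$. An adaptive allocation rule cancels from the posterior. The posterior of $\tau$ is therefore normal, with precision and mean

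$$Q_m=(m+1)(G_L+\Lambda_{w'_m}),\qquad\overline\tau_m=Q_m^{-1}\sum_{\nu\le m}(G_LO_\nu+\Lambda_{u_\nu}R_\nu).$$

Consequently,

$$f_m:=\mathbb E_0\|\delta_m-\tau\|_D^2-\frac{\sigma_L^*}{m+1}=\mathbb E_0\|\delta_m-\overline\tau_m\|_D^2+\frac{\mathbb E_0\sigma_L(w_m')-\sigma_L^*}{m+1}\ge0 .$$

Since $\rho_m\le\sigma_L^*/m$ on $L$, we have $\sum_{m\le M}f_m\le\mathsf R+\sigma_L^*$.

There are at least $c\log M$ dyadic blocks $(n,2n]$ with $\sqrt M\le n\le M/2$. In one of them, at least half the rounds satisfy $mf_m\le y$, where $y=C_1\mathsf R/\log M$ for a constant $C_1$. Call these rounds *good*. We may assume that $y$ is below any prescribed constant, since otherwise $\mathsf R\ge c\log M$.

Let $\mathcal A_m=\{\sqrt m\|\delta_m-\overline\tau_m\|_D>1\}$. In a good round, Markov's inequality gives $P_0(\mathcal A_m)\le y$. In cases (ii) and (iii), (17) and Jensen's inequality also give

$$\mathbb E_0\,w_m'(\{j:v^j\ne0\})\le Cy^{1/\gamma}.\tag{21}$$

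*Step 2: a bias that goes undetected.* Let $\pi_1$ be the law of

$$\big(\tau_0-hv,\ \ b_0+hv+\eta g/\sqrt n\big),$$

where $(\tau_0,b_0)\sim\pi_0$, $g$ is an independent standard normal vector in $\mathcal B$, and $\eta$ is a small constant. Choose $h>0$ so that $q=nh^2$ equals $\eta^2\log(1/y)$ in case (i) and $\eta^2y^{-1/\gamma}$ otherwise. Once $\eta$ is fixed, we may assume that $q$ exceeds any prescribed constant. Also $h\le1$, because $q\le C\log M$.

The shift by $hv$ leaves the mean of each $O_\nu$ unchanged. It changes the mean of $R_\nu^j$ only if $v^j\neq0$. Consider the laws of the data up to a good round $m$. Convexity and the chain rule for Kullback–Leibler divergence give

$$\operatorname{KL}(P_1,P_0)\le C(\eta^2+q),\qquad\operatorname{KL}(P_0,P_1)\le C(\eta^2+qy^{1/\gamma}),$$

where the second bound uses (21) and applies in cases (ii) and (iii).

In case (i), use $P_1(\mathcal A_m)\log(1/y)\le\operatorname{KL}(P_1,P_0)+\log2$. In the other cases, use Pinsker's inequality. For small $\eta$ and $y$, both give $P_1(\mathcal A_m)\le1/2$.

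Under $\pi_1$, we have $Q_m(\overline\tau_m-\tau)=mhG_Lv+Z_m$, where

$$Z_m=\frac{m\eta}{\sqrt n}G_Lg-(G_L+\Lambda_{w_L})\tau+\sum_{\nu\le m}\{G_L(O_\nu-\tau-b)+\Lambda_{u_\nu}(R_\nu-\tau)\}.$$

The sum is a martingale whose increments have bounded variance, so $\mathbb E_1\|Z_m\|^2\le Cn$. Moreover, $\|Q_m\|\le Cm$ and $G_Lv\ne0$. With probability at least $3/4$, therefore, $\|\overline\tau_m-\tau\|_D\ge ch-C/\sqrt n$.

Since $q$ is large and $P_1(\mathcal A_m)\le1/2$, it follows that $\|\delta_m-\tau\|_D\ge ch$ with probability at least $1/4$. The good rounds thus have total Bayes risk at least $cq$. Their total oracle risk is at most $C$.

*Step 3: other rounds cannot compensate.* Under $\pi_1$, the Bayes risk in any round $m$ is at least $\sigma_L^*/(m+1)$. Indeed, revealing $g$ leaves a translate of $\pi_0$.

The Bayes risk is also at least $\sigma_{\mathcal B}^*/(m+Cn)$. Indeed, $\pi_1$ is normal on $\mathbb R^J\times\mathcal B$ with covariance at least $(c/n)I$. Its precision is therefore dominated by the information in $Cn$ uniformly allocated rounds.

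On the other hand, (2) gives $\mathbb E_1\rho_m\le\min\{\sigma_L^*/m+Ch^2,\ \sigma_{\mathcal B}^*/m\}$. So the negative parts of the per-round Bayes regret add up to at most $C$ over $m\le h^{-2}$, at most $C\log q$ over $h^{-2}<m\le n$, and at most $C$ over $m>n$. We conclude that

$$\mathsf R\ge cq-C\log q-C\ge cq/2 .$$

In case (i), this reads $\mathsf R\ge c\log\{\log M/(C_1\mathsf R)\}$, which implies $\mathsf R\ge c\log\log M$. In the other cases, it reads $\mathsf R\ge c(\log M/\mathsf R)^{1/\gamma}$, which implies $\mathsf R\ge c(\log M)^{1/(1+\gamma)}$.

Finally, consider a constant allocation $w$ and any $L\in\mathcal F$. Use the prior of Step 1 with $w$ in place of $w_L$. The Bayes risk in round $m$ is $\sigma_L(w)/(m+1)$, while $\rho_m\le\sigma_L^*/m$. Summing over $m$ proves the last assertion. $\square$
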